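# A Short Convergence Proof for Distributed Subgradient Projection With Nonidentical Constraints and Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the three convergence theorems of Lin, Ren and Song for distributed subgradient projection. The local objective functions are convex, the local constraint sets are compact and convex with a common interior point, and the step sizes are square summable but not summable. The weight matrices are stochastic, with positive diagonals and with nonzero entries bounded away from zero. On a fixed strongly connected graph, the agents converge to a common minimizer of a weighted sum of the local functions. On switching graphs that are doubly stochastic and jointly strongly connected over intervals of bounded length, they converge to a common minimizer of the sum. The same holds when bounded communication delays are padded to a common length. One argument covers all three cases, and it uses no products of stochastic matrices. Its key step is to apply the projection inequality separately to each state that an agent averages. A single Lyapunov inequality then controls both disagreement and optimality.

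*Key words:* Distributed optimization, Multi-agent systems, Subgradient projection, Switching topologies, Communication delays.

## 1 Introduction

Many estimation, learning and resource allocation tasks ask a network of agents to minimize a sum of convex functions, each held privately by one agent. A subgradient method for the unconstrained problem was analyzed in [1]. A projection step was added in [2], where convergence was proved for identical constraint sets and, on complete graphs, for nonidentical ones. Lin, Ren and Song [3] extended the nonidentical case to fixed unbalanced graphs, switching doubly stochastic graphs and communication delays. Their proof uses fourteen lemmas and two propositions. It includes a geometric estimate for transition matrices, a study of the directions of projection vectors, and a contradiction argument near a limit superior.

More direct analyses are available in related settings. In [4], smooth objectives and random projections are treated on switching doubly stochastic graphs. The squared distances to the feasible set are shown to be summable, and a perturbed consensus lemma is then applied. In [5], a proximal version of the algorithm is analyzed under the compactness and interior point assumptions used here. In [6], a rescaled algorithm is studied on a fixed unbalanced graph, with convergence rates and without compactness. These results are stated for nonincreasing step sizes and without delays. All of them, like [3], bound the disagreement through the geometric convergence of products of stochastic matrices. This produces convolution sums of past errors, which must then be estimated and returned to a descent inequality.

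For consensus without objective functions there is another route. The decrease of a quadratic function is used in [7] for linear averaging. In [8], it is combined with the Cauchy–Schwarz inequality along a path, for graphs that are rooted at every step, and applied to constrained consensus. That work is the closest in method to ours.

In this paper, we reprove Theorems 1–3 of [3] under their original assumptions, without the matrix product estimate. The proof has three steps. First, we keep in the descent inequality the squared distance from each new state to every state used to compute it. Earlier subgradient analyses discard this information when they apply Jensen's inequality to the average. Second, these distances are the edge lengths of a connected graph on agent–time pairs, so they bound the diameter of all recent states. A delay only changes where an edge ends. Third, the only error term in the descent inequality is the step size times this diameter, and the retained squares absorb it. No convolution sums, projection error estimates, or separate proofs of consensus and feasibility are needed.

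Several ingredients are borrowed. The three-point inequality for projections is classical, and it underlies the proximal analysis in [5]. Absorbing a disagreement term into squared errors is also done in [5, 6], after the matrix product estimate. The path argument follows [8]. Lemma 2 is the interior point construction of [9], used in [2]. The weights in our Lyapunov function come from the left eigenvector noted in [3, Section 5]. The contribution is the way these are combined, which to our knowledge is new.

**Notations.** We write $\mathcal I=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. The projection onto a nonempty closed convex set $Y$ is $P_Y$. The set of subgradients of $f$ at $x$ is $\partial f(x)$. The convex hull is denoted by $\operatorname{conv}$.

## 2 Preliminaries

We collect the standard facts that will be used (see [10, 11]) and prove two elementary lemmas.

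The graph of a nonnegative matrix $\mathcal A=[a_{ij}]\in\mathbb R^{n\times n}$ has node set $\mathcal I$ and an edge from $j$ to $i$ whenever $a_{ij}>0$. It is *strongly connected* if any node can be reached from any other along directed edges. The matrix is *stochastic* if $\mathcal A\mathbf 1=\mathbf 1$, and *doubly stochastic* if also $\mathbf 1^T\mathcal A=\mathbf 1^T$. By the Perron–Frobenius theorem, a stochastic matrix with a strongly connected graph has exactly one vector $q$ with $q^T\mathcal A=q^T$ and $\mathbf 1^Tq=1$, and its entries are positive. We call it the *Perron vector*.

A convex function $f:\mathbb R^m\to\mathbb R$ is continuous and has a subgradient at every point. Also, $x=P_Y(\chi)$ if and only if $x\in Y$ and $(x-\chi)^T(x-z)\le0$ for all $z\in Y$.

**Lemma 1** *Let $Y\subseteq\mathbb R^m$ be nonempty, closed and convex. Let $x=P_Y(\sum_j w_ju_j-g)$, where $g,u_j\in\mathbb R^m$ and the finitely many weights $w_j\ge0$ sum to one. Then for all $z\in Y$,*

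$$\|x-z\|^2+\sum_j w_j\|x-u_j\|^2\le\sum_j w_j\|u_j-z\|^2+2g^T(z-x).$$

*Proof:* The characterization of the projection gives $\sum_j w_j(x-u_j)^T(x-z)\le g^T(z-x)$. Substitute $2(x-u_j)^T(x-z)=\|x-u_j\|^2+\|x-z\|^2-\|u_j-z\|^2$. ∎

**Lemma 2** *Let $X_1,\dots,X_n$ be convex sets that contain the closed ball with center $\bar\chi$ and radius $\delta>0$. Suppose that each $X_i$ contains a point $u_i$ with $\|u-u_i\|\le r$. Then $y=(\delta u+r\bar\chi)/(\delta+r)$ lies in every $X_i$, and $\|y-u\|\le\frac r\delta\|u-\bar\chi\|$.*

*Proof:* The case $r=0$ is trivial. For $r>0$,

$$y=\frac{\delta}{\delta+r}\,u_i+\frac{r}{\delta+r}\Big(\bar\chi+\frac\delta r(u-u_i)\Big)$$

is a convex combination of two points of $X_i$. Finally, $y-u=\frac{r}{\delta+r}(\bar\chi-u)$. ∎

## 3 Problem Statement

There are $n>1$ agents. Agent $i$ holds a convex function $f_i:\mathbb R^m\to\mathbb R$, a closed convex set $X_i\subseteq\mathbb R^m$ and a state $x^i(k)$. At time $k$ it assigns the weight $a_{ij}(k)\ge0$ to agent $j$, with $a_{ii}(k)>0$. Let $\mathcal G(k)$ be the graph of $\mathcal A(k)=[a_{ij}(k)]$. The problem is

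$$\text{minimize }\ \sum_{i=1}^n f_i(x)\quad\text{subject to }\ x\in X=\bigcap_{i=1}^nX_i.\tag{1}$$

The assumptions are those of [3], with the same numbering.

**Assumption 1** The set $X$ contains a closed ball with some center $\bar\chi$ and radius $\delta>0$.

**Assumption 2** For some $\eta\in(0,1)$, all diagonal entries and all nonzero entries of every $\mathcal A(k)$ are at least $\eta$.

**Assumption 3** For all $k$, (a) $\mathcal A(k)\mathbf 1=\mathbf 1$; (b) $\mathbf 1^T\mathcal A(k)=\mathbf 1^T$.

**Assumption 4** There are integers $M\ge1$ and $0=k_0<k_1<\cdots$, with $k_{h+1}-k_h\le M$, such that the union of the graphs $\mathcal G(k)$ over each interval $[k_h,k_{h+1})$ is strongly connected.

**Assumption 5** The sets $X_1,\dots,X_n$ are compact.

**Assumption 6** The step sizes $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

Under Assumption 5, fix a closed ball $B$ of radius $H$ about the origin that contains all $X_i$ and all initial states. The algorithms below end each step with a projection onto $X_i$, so all states lie in $B$.

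The subgradients of the $f_i$ on $B$ are bounded in norm by some $L$. Indeed, if $x\in B$ and $0\ne d\in\partial f_i(x)$, then $\|d\|\le f_i(x+d/\|d\|)-f_i(x)$, and the right side is bounded by continuity. By the subgradient inequality, each $f_i$ is therefore $L$-Lipschitz on $B$.

## 4 Convergence with nonidentical constraints

The algorithm of [2] is

$$x^i(k+1)=P_{X_i}\Big[\sum_{j=1}^na_{ij}(k)x^j(k)-\alpha_kd_i(k)\Big],\tag{2}$$

where $d_i(k)\in\partial f_i\big(\sum_ja_{ij}(k)x^j(k)\big)$ and the initial states are arbitrary. The first two theorems of [3] concern fixed and switching graphs, respectively.

**Theorem 1** *Let $\mathcal A(k)=\mathcal A$ be constant with a strongly connected graph, and let Assumptions 1, 3(a), 5 and 6 hold. Let $q$ be the Perron vector of $\mathcal A$. Under (2), all states converge to one point $z^*\in X$, which minimizes $\sum_iq_if_i$ over $X$. If Assumption 3(b) also holds, then $z^*$ solves (1).*

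**Theorem 2** *Let Assumptions 1–6 hold. Under (2), all states converge to one point $z^*\in X$, which solves (1).*

Delays cost no extra work, so we include them from the start. Fix an integer $\rho\ge0$ and a constant $\sigma$ with $\eta\le\sigma\le a_{ii}(k)$ for all $i,k$. Put $b_{ij}(k)=a_{ij}(k)$ for $j\ne i$, and $b_{ii}(k)=a_{ii}(k)-\sigma\ge0$. Consider the recursion

$$x^i(k+1)=P_{X_i}\Big[\sigma x^i(k)+\sum_{j=1}^nb_{ij}(k)x^j(k-\rho)-\alpha_kd_i(k)\Big],\qquad k\ge0,\tag{3}$$

with arbitrary initial states $x^i(-\rho),\dots,x^i(0)$. Here $d_i(k)\in\partial f_i(p^i(k))$ for some point

$$p^i(k)\in\operatorname{conv}\{x^j(l):j\in\mathcal I,\ k-\rho\le l\le k+1\}.$$

**Proposition 1** *Let Assumptions 1, 2, 3(a), 4, 5 and 6 hold. Suppose that a vector $q$ with positive entries satisfies $\mathbf 1^Tq=1$ and $q^T\mathcal A(k)=q^T$ for all $k$. Under (3), all states converge to one point $z^*\in X$, which minimizes $F=\sum_iq_if_i$ over $X$.*

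**Remark 1** For a common constraint set and no delays, the use of a Perron vector shared by switching strongly connected graphs is noted in [12, Remark 2].

### 4.1 Two lemmas

Assume the hypotheses of Proposition 1. Set $T=\rho+2M$. For $k\ge T$, let $r_k$ be the diameter of

$$S_k=\operatorname{conv}\{x^j(l):j\in\mathcal I,\ k-T\le l\le k+1\}.$$

Thus $r_k$ is the largest distance between two of the listed states. For $k\ge0$, define

$$D_k=\sum_iq_i\Big[\sigma\|x^i(k+1)-x^i(k)\|^2+\sum_jb_{ij}(k)\|x^i(k+1)-x^j(k-\rho)\|^2\Big],$$

$$e_k(z)=\sum_iq_i\|x^i(k)-z\|^2,\qquad V_k(z)=e_k(z)+(1-\sigma)\sum_{l=1}^{\rho}e_{k-l}(z).$$

The formula for $e_k$ is also used for $-\rho\le k<0$. Lemma 3 bounds $r_k$ by recent values of $D_l$. Lemma 4 shows that $V_k$ decreases by $D_k$, up to an error of order $\alpha_kr_k$.

**Lemma 3** *With $c=n(T+2)/(\eta\min_iq_i)$, we have $r_k^2\le c\sum_{l=k-T}^kD_l$ for all $k\ge T$.*

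*Proof:* Form an undirected graph on the $n(T+2)$ nodes $(i,l)$, where $i\in\mathcal I$ and $k-T\le l\le k+1$. Place the node $(i,l)$ at the point $x^i(l)$. Join $(i,l+1)$

(a) to $(i,l)$, for $k-T\le l\le k$;

(b) to $(j,l-\rho)$, for $k-2M\le l\le k$, whenever $j\ne i$ and $a_{ij}(l)>0$.

The edges (a) connect all nodes belonging to one agent. The interval $[k-2M,k]$ contains one of the intervals $[k_h,k_{h+1})$ of Assumption 4, so the edges (b) connect the agents to one another. Hence any two nodes are joined by a path of fewer than $n(T+2)$ edges, none repeated.

Each edge has its own term in $\sum_{l=k-T}^kD_l$. This term is the squared length of the edge times $q_i\sigma$ or $q_ia_{ij}(l)$, and both coefficients are at least $\eta\min_iq_i$. The triangle and Cauchy–Schwarz inequalities along the path give the claim. ∎

**Lemma 4** *For each $k\ge T$ there is a point $y_k\in X$ such that*

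$$\|p-y_k\|\le(1+2H/\delta)\,r_k\quad\text{for all }p\in S_k,\tag{4}$$

*and, with $K=4L(1+H/\delta)$, for all $z\in X$,*

$$V_{k+1}(z)+D_k+2\alpha_k\big(F(y_k)-F(z)\big)\le V_k(z)+K\alpha_kr_k.\tag{5}$$

*Proof:* Apply Lemma 2 with $u=x^1(k+1)$, $u_i=x^i(k+1)\in X_i$ and $r=r_k$. It gives $y_k\in X$ with $\|y_k-u\|\le2Hr_k/\delta$. Since $u\in S_k$, (4) follows.

Next, apply Lemma 1 to (3), multiply by $q_i$ and sum over $i$. Since $\sum_iq_ib_{ij}(k)=(1-\sigma)q_j$, we obtain

$$e_{k+1}(z)+D_k\le\sigma e_k(z)+(1-\sigma)e_{k-\rho}(z)+2\alpha_k\sum_iq_i\,d_i(k)^T\big(z-x^i(k+1)\big).$$

By the definition of $V_k$,

$$V_{k+1}(z)-V_k(z)=e_{k+1}(z)-\sigma e_k(z)-(1-\sigma)e_{k-\rho}(z).$$

Both $p^i(k)$ and $x^i(k+1)$ lie in $S_k\subseteq B$. The subgradient inequality, the Lipschitz bound and (4) therefore give

$$\begin{aligned}d_i(k)^T\big(z-x^i(k+1)\big)&\le f_i(z)-f_i(p^i(k))+Lr_k\\&\le f_i(z)-f_i(y_k)+2L(1+H/\delta)\,r_k.\end{aligned}$$

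Combining the last three displays yields (5). ∎

### 4.2 Proofs of Proposition 1 and Theorems 1 and 2

*Proof of Proposition 1:* Let $\hat z$ minimize $F$ over the compact set $X$, and put $F^*=F(\hat z)$. Since $y_k\in X$, we have $F(y_k)\ge F^*$. Let

$$R_N=\Big(\sum_{k=T}^Nr_k^2\Big)^{1/2},\qquad \bar\alpha=\Big(\sum_{k=0}^\infty\alpha_k^2\Big)^{1/2}.$$

Sum (5) with $z=\hat z$ and use the Cauchy–Schwarz inequality to get

$$\sum_{k=T}^ND_k+2\sum_{k=T}^N\alpha_k\big(F(y_k)-F^*\big)\le V_T(\hat z)+K\bar\alpha R_N.\tag{6}$$

Now sum the inequality of Lemma 3. Each $D_l$ occurs at most $T+1$ times, so (6) gives

$$R_N^2\le c(T+1)\sum_{l=0}^ND_l\le c(T+1)\Big(\sum_{l=0}^{T-1}D_l+V_T(\hat z)+K\bar\alpha R_N\Big).$$

The left side is quadratic in $R_N$. The right side is affine in $R_N$, with coefficients independent of $N$. Hence $R_N$ is bounded. By the Cauchy–Schwarz inequality and (6), it follows that

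$$r_k\to0,\qquad\sum_{k\ge T}\alpha_kr_k<\infty,\qquad\sum_{k\ge T}\alpha_k\big(F(y_k)-F^*\big)<\infty.$$

Since $\sum_k\alpha_k=\infty$, we have $\liminf_kF(y_k)=F^*$. By compactness and continuity, a subsequence of $y_k$ converges to a minimizer $z^*$ of $F$ over $X$. Every state appearing in $V_k$ lies in $S_k$. So (4) and $r_k\to0$ show that $V_k(z^*)\to0$ along this subsequence.

Finally, (5) with $z=z^*$ gives

$$V_k(z^*)\le V_s(z^*)+K\sum_{l\ge s}\alpha_lr_l\qquad\text{for all }k\ge s\ge T.$$

The right side tends to zero as $s\to\infty$ along the subsequence. Hence $V_k(z^*)\to0$ along the whole sequence. Since $q_i\|x^i(k)-z^*\|^2\le V_k(z^*)$, every $x^i(k)$ converges to $z^*$. ∎

*Proof of Theorem 1:* Assumption 2 holds with $\eta$ equal to the smallest positive entry of $\mathcal A$, and Assumption 4 holds with $M=1$. Algorithm (2) is (3) with $\rho=0$, $\sigma=\eta$ and $p^i(k)=\sum_ja_{ij}(k)x^j(k)$. Apply Proposition 1 with the Perron vector. Under Assumption 3(b), that vector is $\mathbf 1/n$. ∎

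*Proof of Theorem 2:* Apply Proposition 1 with $\rho=0$, $\sigma=\eta$, the same points $p^i(k)$, and $q=\mathbf 1/n$. ∎

**Remark 2** Proposition 1 also covers the proximal algorithm of [5]. There, $x^i(k+1)$ minimizes $f_i(x)+\|x-v\|^2/(2\alpha_k)$ over $X_i$, with $v=\sum_ja_{ij}(k)x^j(k)$. The optimality condition says that $x^i(k+1)=P_{X_i}[v-\alpha_kd]$ for some $d\in\partial f_i(x^i(k+1))$. This is (3) with $\rho=0$ and $p^i(k)=x^i(k+1)$. Thus Theorem 1 of [5] follows, without monotonicity of the step sizes.

## 5 Convergence with nonidentical constraints and communication delays

Suppose that messages suffer arbitrary delays of at most $\rho$ steps. In the algorithm of [3], each message is held until it is exactly $\rho$ steps old, and the update is

$$x^i(k+1)=P_{X_i}\Big[\sigma x^i(k)-\sigma x^i(k-\rho)+\sum_{j=1}^na_{ij}(k)x^j(k-\rho)-\alpha_kd_i(k)\Big].\tag{7}$$

Here $x^i(s)=x^i(0)$ for $s\le0$, and the constant $\sigma$ satisfies $0<\sigma\le a_{ii}(k)$ for all $i,k$. The subgradient $d_i(k)$ of $f_i$ may be taken at the delayed average in (7), as in the proof in [3], or at the undelayed average in (2). Both choices are covered below.

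**Theorem 3** *Let $\rho\ge0$ be any integer.*

*(a) Let Assumptions 1–6 hold. Under (7), all states converge to one point $z^*\in X$, which solves (1).*

*(b) Let $\mathcal A(k)=\mathcal A$ be constant with a strongly connected graph and Perron vector $q$, and let Assumptions 1, 3(a), 5 and 6 hold. Under (7), all states converge to one point $z^*\in X$, which minimizes $\sum_iq_if_i$ over $X$.*

*Proof:* In case (b), Assumptions 2 and 4 hold as in the proof of Theorem 1. Decreasing $\eta$ preserves Assumption 2, so in both cases we may assume $\eta\le\sigma$. Collecting the terms in $x^i(k-\rho)$ turns (7) into (3), and either average is an admissible $p^i(k)$. Apply Proposition 1, with $q=\mathbf 1/n$ in case (a) and with the Perron vector in case (b). ∎

**Remark 3** Part (a) is Theorem 3 of [3], and part (b) is asserted in the discussion that precedes it. Remark 4 of [3] suggests, without proof, a different algorithm with unpadded symmetric delays. That algorithm is not part of the three theorems and is not treated here.

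## 6 Examples

The following limits can be computed by hand. Take $n=2$, $m=1$, $X_1=[-1,1]$, $X_2=[0,2]$, $f_1(x)=x^2$, $f_2(x)=(x-1)^2$ and $\alpha_k=1/(k+1)$. Then $X=[0,1]$, and the solution of (1) is $1/2$.

First, let

$$\mathcal A=\begin{bmatrix}3/4&1/4\\1/2&1/2\end{bmatrix},$$

whose Perron vector is $(2/3,1/3)^T$. By Theorem 1, both states of (2) converge to $1/3$, the minimizer of $\frac23f_1+\frac13f_2$. This confirms the observation in [3] that strong connectivity alone does not make the algorithm solve (1).

Next, let $\mathcal A(k)$ alternate between the identity and $\frac12\mathbf 1\mathbf 1^T$. Assumptions 1–6 hold with $\eta=1/2$ and $M=2$, so by Theorem 2 both states converge to $1/2$. By Theorem 3, the limits in both examples are unchanged under (7), for every $\rho$ and every $\sigma\in(0,1/2]$.

## 7 Conclusions

We have derived the three convergence theorems of [3], under their original assumptions, from one descent inequality and one path estimate. The descent inequality retains the squared distances between each new state and the states it was computed from. Joint connectivity turns these distances into a bound on the diameter of the recent states, which absorbs the only error term. Fixed graphs, switching graphs and padded delays differ only in the choice of the vector $q$ and the window length $T$.

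## References

[1] A. Nedić, A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization", IEEE Transactions on Automatic Control, vol. 54, no. 1, pp. 48–61, 2009.

[2] A. Nedić, A. Ozdaglar, P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks", IEEE Transactions on Automatic Control, vol. 55, no. 4, pp. 922–938, 2010.

[3] P. Lin, W. Ren, Y. Song, "Distributed multi-agent optimization subject to nonidentical constraints and communication delays", Automatica, vol. 65, pp. 120–131, 2016.

[4] S. Lee, A. Nedić, "Distributed random projection algorithm for convex optimization", IEEE Journal of Selected Topics in Signal Processing, vol. 7, no. 2, pp. 221–229, 2013. arXiv:1211.5611.

[5] K. Margellos, A. Falsone, S. Garatti, M. Prandini, "Distributed constrained optimization and consensus in uncertain networks via proximal minimization", IEEE Transactions on Automatic Control, vol. 63, no. 5, pp. 1372–1387, 2018. arXiv:1603.02239.

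[6] V. S. Mai, E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity", Automatica, vol. 102, pp. 94–104, 2019. arXiv:1806.07081.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects", IEEE Transactions on Automatic Control, vol. 54, no. 11, pp. 2506–2517, 2009.

[8] A. Nedić, J. Liu, "Lyapunov approach to consensus problems", arXiv:1407.7585, 2014.

[9] L. G. Gubin, B. T. Polyak, E. V. Raik, "The method of projections for finding the common point of convex sets", USSR Computational Mathematics and Mathematical Physics, vol. 7, no. 6, pp. 1–24, 1967.

[10] R. T. Rockafellar, Convex Analysis, Princeton, NJ: Princeton University Press, 1970.

[11] R. A. Horn, C. R. Johnson, Matrix Analysis, Cambridge, U.K.: Cambridge University Press, 1985.

[12] W. Li, Z. Chen, Y. Lou, Y. Hong, "Convergence properties of the distributed projected subgradient algorithm over general graphs", arXiv:2103.16993, 2021.
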